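# Zero-lifting for the Multilinear polytope: an exact criterion and a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a facet-defining inequality for the Multilinear polytope of a section hypergraph remains facet-defining for the whole hypergraph. The Zero-lifting Theorem of Del Pia and Khajavirad answers this question when the node set of the section is inducing. We give a necessary and sufficient condition for arbitrary hypergraphs. We then introduce absorbing subsets, which strictly generalize inducing subsets, and prove a dichotomy. Fix the new nodes and edges, together with the part of the section to which they are attached, and let the rest of the section vary. If the fixed part is absorbing, every facet involving a node outside it lifts, and the lifting question is decidable in polynomial time. In every other case the question is NP-complete. This happens already for facets of the Boolean quadric polytope and one new edge of cardinality three. We also show that, for $n\ge 2r-1$, every facet for the complete $r$-uniform hypergraph on $n$ nodes lifts to every $r$-uniform hypergraph containing it. This bound on $n$ is best possible for $r\ge4$.

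*Key words: binary polynomial optimization; Multilinear polytope; zero-lifting; facets; computational complexity*

## 1 Introduction

Let $G=(V,E)$ be a hypergraph, where $V$ is a nonempty finite set and $E$ is a set of subsets of $V$ of cardinality at least two. The associated binary polynomial optimization problem is

$$\max\Big\{\sum_{v\in V}c_vx_v+\sum_{e\in E}c_e\prod_{v\in e}x_v:\ x\in\{0,1\}^V\Big\}.$$

Giving each product its own variable turns this problem into linear optimization over the *Multilinear polytope*

$$\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

When $G$ is a graph, this is the Boolean quadric polytope of Padberg [14]. We refer to [8, 9] for the known formulations and cutting planes.

Cutting planes are usually derived on a small part of $G$. Given a nonempty $V'\subseteq V$, the *section hypergraph* $G'$ induced by $V'$ consists of $V'$ and the edges contained in it. A valid inequality for $\mathrm{MP}_{G'}$ stays valid for $\mathrm{MP}_G$ when the new variables receive zero coefficients. The resulting inequality is its *zero-lifting*, and we ask when this operation preserves facets.

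Padberg [14] settled the question for graphs. Related theorems hold for cut polytopes [5] and Bell polytopes [16]. For hypergraphs, Del Pia and Khajavirad [6] call $V'$ *inducing* if $e\cap V'\in E$ for every $e\in E$ with $|e\cap V'|\ge2$. Their Zero-lifting Theorem (Theorem 2 in [6]) states that, for an inducing $V'$, a facet of $\mathrm{MP}_{G'}$ lifts to a facet of $\mathrm{MP}_G$ if and only if it is *maximal*. Roughly, this means that the inequality cannot be split by multiplying it by a monomial and by the complement of that monomial.

The inducing assumption is restrictive. In an $r$-uniform hypergraph, it fails as soon as an edge meets $V'$ in more than one and fewer than $r$ nodes. Without it, [6] offers a sufficient condition (Corollary 6), along with examples showing that this condition is not necessary and that maximality is not sufficient. To our knowledge, these are still the most general results available. Cooper and Castro [4] use them as a conservative facet certificate in their cut generator. In [7], several zero-liftings to a 3-uniform hypergraph are verified individually.

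In this paper, we remove the inducing assumption and determine how far it can be relaxed while keeping a theorem of the same kind. The starting point is an elementary formula for the dimension of a zero-lifted face (Theorem 1). It gives a necessary and sufficient condition for every $G$ and $V'$.

Our main result is a dichotomy (Theorem 6). We define *absorbing* subsets by a divisibility condition that every inducing subset satisfies. Fix $G$ and $V'$, and allow $G'$ to be enlarged by further nodes and by edges through these nodes. If $V'$ is absorbing, then every facet that involves one of the further nodes lifts. If it is not, then some maximal facet of this kind fails to lift, and recognizing the facets that do lift is NP-complete. Thus, unless P = NP, a fixed attachment admits a polynomial-time lifting criterion exactly when it is absorbing.

Absorbing subsets also give lifting theorems for structured hypergraphs that are not covered by the inducing assumption. These include complete multipartite hypergraphs and complete $r$-uniform hypergraphs on at least $2r-1$ nodes (Corollary 2 and Theorem 4).

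The hardness proof requires facets whose vertices have a prescribed projection. For faces of the Boolean quadric polytope, universality results of this type are due to Maksimenko [13] and to Fiorini, Massar, Patra and Tiwary [10]. Here the face must be a facet, and no edge may be added among the prescribed nodes. Hardness of facet recognition is known for other polytopes, such as the traveling salesman polytope [15]. In our setting, the given inequality is already known to define a facet before lifting.

Section 2 collects notation and three lemmas. Section 3 contains the lifting theorems and their consequences for structured hypergraphs. In Section 4 we construct facets with a prescribed projection, and in Section 5 we use them to prove the dichotomy. Section 6 lists the questions left open.

## 2 Basic properties of facet polynomials

Following Boros and Hammer [3], we identify valid inequalities with nonnegative functions. A *polynomial* on $V$ is a real function on $\{0,1\}^V$. It has a unique expansion $g=\sum_{p\subseteq V}g_px^p$, where $x^p=\prod_{v\in p}x_v$. We denote its zero set by $Z(g)$. A *multiple* of $g$ is a product of $g$ with any polynomial. Since polynomials are arbitrary functions, the multiples of $g$ are precisely the polynomials that vanish on $Z(g)$. For $A\subseteq V$, we write $\sigma(A)=\sum_{v\in A}x_v$.

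Given a family $L$ of subsets of $V$, let $\mathbb R[L]$ be the span of the monomials $x^p$, $p\in L$. Its elements are *supported on* $L$. For $Z\subseteq\{0,1\}^V$, define

$$\nu(L,Z)=\dim\{g\in\mathbb R[L]:\ g\text{ vanishes on }Z\}.$$

We say that $L$ is *independent on* $Z$ if $\nu(L,Z)=0$. We put $P(G)=\{\emptyset\}\cup\{\{v\}:v\in V\}\cup E$, and "supported on $G$" means supported on $P(G)$.

The *slack* of an inequality $az\le\alpha$ is the polynomial $f=\alpha-\sum_pa_px^p$. The inequality is valid for $\mathrm{MP}_G$ if and only if $f\ge0$. If it is facet-defining, we call $f$ a *facet polynomial* of $G$. The polytope $\mathrm{MP}_G$ is full-dimensional (Proposition 1 in [6]). Hence the facet polynomials span the extreme rays of the cone of nonnegative polynomials supported on $G$, and each of them has a zero.

**Lemma 1.** *Let $f\ge0$ be a nonzero polynomial supported on $G$. The face of $\mathrm{MP}_G$ defined by $f$ has codimension $\nu(P(G),Z(f))$. In particular, $f$ is a facet polynomial if and only if every polynomial supported on $G$ that vanishes on $Z(f)$ is proportional to $f$.*

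*Proof.* The polynomials supported on $G$ correspond bijectively to the affine functions on $\mathbb R^{V\cup E}$. Those vanishing on $Z(f)$ correspond to the affine functions that vanish on the face. The dimension of this space is the codimension of the face, where the empty face has dimension $-1$. □

The next observation also underlies the Proportionality Lemma of [6].

**Lemma 2.** *Let $V'\subseteq V$ and $Z\subseteq\{0,1\}^{V'}$. Write a polynomial on $V$ as $g=\sum_{U\subseteq V\setminus V'}x^Ug^{(U)}$, where each $g^{(U)}$ is a polynomial on $V'$. Then $g$ vanishes on $Z\times\{0,1\}^{V\setminus V'}$ if and only if every $g^{(U)}$ vanishes on $Z$.*

*Proof.* Fix a point of $Z$ and use the uniqueness of the expansion in the remaining variables. □

Let $\beta(t)=t(t-1)/2$. On the integers, $\beta$ is nonnegative and vanishes only at $0$ and $1$. If $\ell=\ell_0+\sum_v\ell_vx_v$ has integer coefficients, then $\beta(\ell)$ is a polynomial of degree at most two with integer coefficients. Its coefficient on $x_ux_v$, for $u\neq v$, is $\ell_u\ell_v$. The following is Padberg's result on clique inequalities [14], and we include the short proof.

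**Lemma 3.** *Let $1\le\tau\le|Y|-2$, and let $g$ be a polynomial of degree at most two on $Y$ that vanishes whenever $\sigma(Y)\in\{\tau,\tau+1\}$. Then all quadratic terms of $g$ have the same coefficient $\lambda$, and $g=\lambda\,\beta(\tau+1-\sigma(Y))$.*

*Proof.* Let $u\in Y$, and let $T\subseteq Y\setminus\{u\}$ have cardinality $\tau$. Comparing the values of $g$ at the incidence vectors of $T$ and $T\cup\{u\}$ gives $g_u+\sum_{v\in T}g_{uv}=0$. Since $1\le\tau\le|Y|-2$, any two nodes other than $u$ can be exchanged in a suitable $T$. Hence $g_{uv}$ does not depend on $v$, and so all $g_{uv}$ have a common value $\lambda$. The polynomial $g-\lambda\beta(\tau+1-\sigma(Y))$ is affine and satisfies the same equations. Its linear coefficients are therefore zero, and so is its constant term. □

## 3 Zero-lifting

Throughout this section, $G'$ is the section hypergraph of $G=(V,E)$ induced by a nonempty set $V'$. For each nonempty $U\subseteq V\setminus V'$, let

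$$L_U=\{p\subseteq V':\ p\cup U\in P(G)\}.$$

The nonempty families $L_U$ are the *links* of $V'$ in $G$. Note that $V'$ is inducing if and only if every link is contained in $P(G')$.

Zero-lifting does not change the slack. We say that a facet polynomial of $G'$ *lifts* to $G$ if it is also a facet polynomial of $G$. For a polynomial $f$ on $V'$, the set $Z(f)$ is always taken in $\{0,1\}^{V'}$.

**Theorem 1** (Exact zero-lifting criterion). *Let $f\ge0$ be a nonzero polynomial supported on $G'$. Let $F'$ and $F$ be the faces that it defines in $\mathrm{MP}_{G'}$ and $\mathrm{MP}_G$. Then*

$$\operatorname{codim}F=\operatorname{codim}F'+\sum_{\emptyset\ne U\subseteq V\setminus V'}\nu(L_U,Z(f)).\tag{1}$$

*In particular, $F$ is a facet if and only if $F'$ is a facet and every link is independent on $Z(f)$.*

*Proof.* A polynomial $g=\sum_Ux^Ug^{(U)}$ is supported on $G$ if and only if $g^{(\emptyset)}\in\mathbb R[P(G')]$ and $g^{(U)}\in\mathbb R[L_U]$ for all $U\ne\emptyset$. By Lemma 2, it vanishes on $Z(f)\times\{0,1\}^{V\setminus V'}$ if and only if each $g^{(U)}$ vanishes on $Z(f)$. The space of such polynomials is thus a direct sum over $U$, and Lemma 1 gives (1). The last statement follows since $\operatorname{codim}F'\ge1$. □

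A rank formula in a similar spirit for Bell polytopes appears in [17].

Suppose that an inequality involves $k\geq1$ nodes, and let $V'$ be the set of these nodes. The matrices whose ranks determine (1) have at most $2^k$ rows and $|P(G)|$ columns in total. Hence one can decide whether the inequality defines a facet of $\mathrm{MP}_G$ with $O(2^k|P(G)|^2)$ arithmetic operations. Unlike the certificate used in [4], this test is exact.

For inducing subsets, we recover the Zero-lifting Theorem of [6] and also describe what happens when maximality fails. In this case, Lemma 2 in [6] says that a facet polynomial of $G'$ is maximal if and only if it is supported on no link.

**Corollary 1.** *Let $V'$ be inducing, let $f$ be a facet polynomial of $G'$, and let $Q$ consist of $\emptyset$ and all $U$ with $f\in\mathbb R[L_U]$. Then $F$ has codimension $|Q|$. The facets of $\mathrm{MP}_G$ containing $F$ are defined by the products $fh$, where $h$ spans an extreme ray of the cone $\{h\in\mathbb R[Q]:h\ge0\}$.*

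*Proof.* Every link is contained in $P(G')$. By Lemmas 1 and 2, the polynomials supported on $G$ that vanish on $F$ are exactly the products $fh$ with $h\in\mathbb R[Q]$. Since $f$ and $h$ have disjoint sets of variables, $fh\ge0$ if and only if $h\ge0$. These nonnegative products form a face of the cone of nonnegative polynomials supported on $G$, so the extreme rays of this face are spanned by facet polynomials. □

**Example 1.** Consider Example 1 of [6], with edges $\{1,2,3\}$, $\{1,2,4\}$, $\{1,3,4\}$, the set $V'=\{1,2,3\}$, and $f=x_1-x_1x_2x_3$. The only link is $\{\emptyset,\{1,2\},\{1,3\}\}$. Up to scaling, the only nonzero polynomial on this link that vanishes on $Z(f)$ is $x_1x_2-x_1x_3$. Hence the lifted face has codimension two. ⋄

To apply Theorem 1 one needs to know $Z(f)$, which may be hard to compute. We now introduce a condition on the hypergraph that often makes this unnecessary. We say that $V'$ is **absorbing** in $G$ if every nonzero polynomial supported on a link has a nonzero multiple supported on $G'$.

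**Proposition 1.**

(i) *$V'$ is absorbing if and only if all links are independent on every subset of $\{0,1\}^{V'}$ on which $P(G')$ is independent.*

(ii) *If $V'$ is absorbing, then every member of a link is contained in a member of $P(G')$.*

(iii) *Every inducing subset is absorbing. The converse holds if $P(G')$ is closed under taking subsets.*

*Proof.* Suppose that a nonzero $g$ supported on a link vanishes on $Z$. Then all multiples of $g$ vanish on $Z$. So if $V'$ is absorbing, $P(G')$ is not independent on $Z$. Conversely, if $g$ has no nonzero multiple supported on $G'$, then $P(G')$ is independent on $Z(g)$ while the link is not. This proves (i).

Part (ii) holds because all monomials of a multiple of $x^p$ contain $p$. For (iii), a polynomial is a multiple of itself, and the converse follows from (ii). □

By (i), whether $V'$ is absorbing can be decided by a finite computation.

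**Theorem 2** (Zero-lifting from absorbing subsets). *Let $V'$ be absorbing in $G$, and let $f$ be a facet polynomial of $G'$. Then $f$ lifts to $G$ if and only if no polynomial supported on a link has zero set exactly $Z(f)$. In particular, $f$ lifts if, for every link, $f$ depends on some node that lies in no member of that link.*

*Proof.* A polynomial with zero set $Z(f)$ is nonzero. If it is supported on a link, then $f$ does not lift, by Theorem 1.

Conversely, suppose that $f$ does not lift. By Theorem 1, some nonzero $g$ supported on a link $L_U$ vanishes on $Z(f)$. Let $h$ be a nonzero multiple of $g$ supported on $G'$. Then $Z(h)\supseteq Z(g)\supseteq Z(f)$. By Lemma 1, $h$ is proportional to $f$, so the three sets coincide.

For the last statement, take $g$ and $L_U$ as above, and let $v$ be any node that lies in no member of $L_U$. Then $Z(f)=Z(g)$ is invariant under flipping $x_v$. Hence the polynomial obtained from $f$ by deleting all terms that contain $v$ also has zero set $Z(f)$. It is nonzero and supported on $G'$, so it is proportional to $f$. Thus $f$ does not depend on $v$. □

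### 3.1 Consequences for hypergraphs with a special structure

Our first application is a hypergraph counterpart of the domination condition used by De Simone [5] for cut polytopes, and of Pironio's lifting to additional measurement settings [16].

**Corollary 2.** *Suppose that a map $\varphi:V\to V'$ fixes every node of $V'$ and maps each edge of $G$ bijectively onto an edge of $G'$. Then $V'$ is absorbing, and every facet polynomial of $G'$ lifts to $G$.*

*Proof.* Let $L_U$ be a link and let $T=\varphi(U)$. For $p\in L_U$, the map $\varphi$ is injective on $p\cup U$. Hence $p\cap T=\emptyset$ and $p\cup T\in P(G')$. So for every nonzero $g\in\mathbb R[L_U]$, the multiple $x^Tg$ is nonzero and supported on $G'$.

Suppose that $g$ vanishes on $Z(f)$ for a facet polynomial $f$ of $G'$. Then $f$ is proportional to $x^Tg$. For $t\in T$, it follows that $f$, and therefore $g$, vanishes whenever $x_t=0$. As $g$ does not depend on $t$, we get $g=0$, a contradiction. Now apply Theorem 1. □

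In particular, all facets are preserved when the parts of a complete $r$-partite $r$-uniform hypergraph are enlarged. For $r=3$, this is the hypergraph studied in [7]. Corollary 2 also covers Example 3 of [6], where Corollary 6 of that paper does not apply.

**Corollary 3.** *Let $G$ have exactly one edge $e$ that is not contained in $V'$, and let $p=e\cap V'$. Then $V'$ is absorbing if and only if $p$ is contained in a member of $P(G')$.*

*Proof.* Necessity is Proposition 1(ii). For sufficiency, let $p\subseteq p'\in P(G')$. Every link is contained in $\{\emptyset,p\}$. A nonzero polynomial supported on it either has no zeros, or is proportional to $x^p$, or is proportional to $1-x^p$ with $p\neq\emptyset$. In these three cases, the polynomials $1$, $x^{p'}$, and $1-x_v$ with $v\in p$ are multiples of it, respectively. □

Next, we consider hypergraphs in which a whole range of edge cardinalities is missing. We use a theorem of Gottlieb [11] and Kantor [12]: for $k\le l\le n-k$, the inclusion matrix of the $k$-subsets versus the $l$-subsets of an $n$-set has rank $\binom nk$ over $\mathbb R$. In the rest of this section, $s=\sigma(V')$.

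**Theorem 3.** *Let $1\le q<b\le r$ and $\Lambda=\{0,\dots,q\}\cup\{b,\dots,r\}$. Suppose that every edge of $G$ has cardinality in $\Lambda$, and that $P(G')$ contains all subsets of $V'$ with cardinality in $\Lambda$. If $|V'|\ge2r-1$, then $V'$ is absorbing.*

*Proof.* Let $L_U$ be a link. Put $j=|U|$, $t=\min\{j,b\}$, and

$$h_j=\prod_{i=b-t}^{b-1}(s-i).\tag{2}$$

We show that $gh_j$ is supported on $G'$ and nonzero for every nonzero $g\in\mathbb R[L_U]$.

Let $p\in L_U$, so that $|p|+j\in\Lambda$. The polynomial $x^ph_j$ has degree at most $|p|+j$. If $|p|+j\le q$, it is therefore supported on $G'$. Otherwise $b\le|p|+j\le r$, which gives $|p|\ge b-t$. Then $x^ph_j$ vanishes at all points with $s<b$, so it has no monomial of degree less than $b$. Again it is supported on $G'$.

Now let $k\le r-j$ be the degree of $g$. For $|T|=k+t$, the coefficient of $x^T$ in $gh_j$ is

$$t!\sum_{p\subseteq T,\ |p|=k}g_p.$$

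We have $2k+t\le2r-j\le|V'|$. By the Gottlieb–Kantor theorem, these coefficients are not all zero. □

Let $C^{n,r}$ denote the hypergraph on $n$ nodes whose edges are all the $r$-subsets. For this hypergraph, the exceptional facets allowed by Theorem 2 do not occur once $n\ge2r-1$.

**Theorem 4.** *Let $n\ge r\ge2$.*

(i) *If $n\ge2r-1$, then every facet polynomial of $C^{n,r}$ lifts to every $r$-uniform hypergraph that contains $C^{n,r}$ as a section hypergraph.*

(ii) *If $r\ge4$ and $n\le2r-2$, then some facet polynomial of $C^{n,r}$ does not lift to $C^{n+1,r}$.*

*Proof.* (i) Let $f$ be a facet polynomial of $G'=C^{n,r}$, and suppose that a nonzero $g\in\mathbb R[L_U]$ vanishes on $Z(f)$. Let $j=|U|$ and take $h_j$ from (2) with $q=1$ and $b=r$. By the proof of Theorem 3 and by Lemma 1, $f$ is proportional to $gh_j$. Hence $f$, and therefore $g$, vanishes at all points with $s=r-j$.

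If $j\ge2$, then all members of $L_U$ have cardinality $r-j$. The coefficients of $g$ are then its values at these points, so $g=0$, a contradiction.

If $j=1$, then $L_U$ consists of $\emptyset$ and of sets of cardinality $r-1$. We obtain $g_p=-g_\emptyset$ for all $(r-1)$-subsets $p$ of $V'$. Thus $g=g_\emptyset\big(1-\binom s{r-1}\big)$ with $g_\emptyset\ne0$, and $g$ vanishes only where $s=r-1$. It follows that the affine polynomial $s-r+1$ vanishes on $Z(f)$. It takes both signs, so it is not proportional to $f$. This contradicts Lemma 1. Hence all links are independent on $Z(f)$, and Theorem 1 applies.

(ii) We first note the following fact.

(∗) If $k\le|A|\le2k$, there is a nonzero homogeneous polynomial of degree $k$ on $A$ that vanishes wherever $\sigma(A)\ne k$.

Indeed, multiplication by $\sigma(A)-k$ maps homogeneous polynomials of degree $k$ to homogeneous polynomials of degree $k+1$. It has a nontrivial kernel because $\binom{|A|}{k+1}<\binom{|A|}k$.

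The link of the new node contains all $(r-1)$-subsets of $V'$. By Theorem 1, it suffices to find a facet polynomial $f$ and a nonzero homogeneous $g$ of degree $r-1$ that vanishes on $Z(f)$.

First assume $n\ge r+2$, and let

$$f=\binom sr-rs+r^2-1.$$

As a function of the integer $s\geq0$, this is convex, vanishes at $r$ and $r+1$, and is positive elsewhere. Let $h$ be supported on $C^{n,r}$ and vanish on $Z(f)$. The points with $s=r$ give $h_e=-h_\emptyset-\sum_{v\in e}h_v$ for each edge $e$. The points with $s=r+1$ then give

$$rh_\emptyset+(r-1)\sum_{v\in T}h_v=0\qquad\text{for all }T\subseteq V'\text{ with }|T|=r+1.$$

Since $n\ge r+2$, all $h_v$ are equal, and so $h$ is determined by $h_\emptyset$. By Lemma 1, $f$ is a facet polynomial. We obtain $g$ from (∗) with $A=V'$ and $k=r-1$.

Now assume $n\le r+1$, and fix $v\in V'$. Write $x_v$ as a positive combination of facet polynomials. All of them vanish where $x_v=0$, and one of them, $f$, is positive at the unit vector of $v$. Hence $f$ is a positive scalar multiple of $x_v$ plus terms of degree $r$. So $f$ is positive at all points with $x_v=1$ and $s=r-1$. As $r\ge4$, we have $r-2\le n-1\le2(r-2)$. Thus (∗) gives a polynomial $g'$ for $A=V'\setminus\{v\}$ and $k=r-2$, and we take $g=x_vg'$. □

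## 4 Facets with a prescribed projection

To show that the absorbing assumption cannot be weakened, we need facets whose zero sets can be controlled. We build them by adding up clique inequalities in such a way that selected coefficients cancel. Cancellation of this kind is a familiar way to obtain facets of cut polytopes on sparse graphs [1, 2]. Here it serves two purposes. It removes all quadratic terms among the prescribed nodes, and it forces all the clique inequalities to have the same multiplier.

All formulas below are in conjunctive normal form, have at least one clause, and contain no variable twice in a clause.

**Theorem 5.** *Let $H$ be a hypergraph with node set $W$, and let $S\subseteq\{0,1\}^W$ be the set of satisfying assignments of a formula $\Phi$. Suppose that $P(H)$ is independent on $S$. Then one can construct, in time polynomial in the sizes of $H$ and $\Phi$, a hypergraph $K'$ and a facet polynomial $f$ of $K'$ such that:*

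(i) *$H$ is the section hypergraph of $K'$ induced by $W$, and all other edges of $K'$ have cardinality two;*

(ii) *the projection of $Z(f)$ onto $\{0,1\}^W$ is $S$;*

(iii) *$f$ depends on a node outside $W$, and its coefficients are polynomially bounded integers.*

*Proof.* The independence assumption implies that $S$ is nonempty, so no clause is empty.

*Step 1: a quadratic penalty.* For a clause $C$, let $d_C$ be the affine polynomial that counts its true literals, and let $A_C$ be a set of $|C|$ new nodes. Let $X$ be the union of $W$ and all the sets $A_C$. Define $H_1=(X,E(H))$ and

$$c=\sum_C\beta\big(d_C-1-\sigma(A_C)\big).$$

Then $c\ge0$, and $c$ vanishes exactly when $\sigma(A_C)\in\{d_C-2,d_C-1\}$ for all $C$. For a given point of $\{0,1\}^W$, this can be achieved if and only if $d_C\ge1$ for all $C$. Hence $Z(c)$ projects onto $S$.

We claim that

$$P(H_1)\text{ is independent on }Z(c).\tag{3}$$

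Let $g$ be supported on $H_1$ and vanish on $Z(c)$, and let $v\in A_C$. The affine polynomial $d_C-1$ is nonzero, so it does not vanish on all of $S$. Thus some point of $S$ has $d_C\ge2$. Extend it to a point of $Z(c)$ with $\sigma(A_C)=d_C-2$ and $x_v=0$. Changing $x_v$ to one gives another point of $Z(c)$. Since $v$ is isolated in $H_1$, we get $g_v=0$. Therefore $g$ is supported on $H$. It vanishes on $S$, so $g=0$. This proves (3).

*Step 2: the construction.* List the quadratic terms of all summands of $c$, without combining equal monomials. This gives

$$c=\text{(affine part)}+\sum_{k=1}^m\varepsilon_kx_{u_k}x_{v_k},$$

where $\varepsilon_k\in\{-1,1\}$, the nodes $u_k,v_k\in X$ are distinct, and $m\ge1$ is polynomially bounded.

Introduce a set of new nodes $R=\{a_k,b_k:0\le k\le m\}$ and disjoint sets $Y_1,\dots,Y_m$ of ten new nodes each. Let $Y=Y_1\cup\dots\cup Y_m$. For $1\le k\le m$, define

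$$B_k=4+x_{u_k}-\varepsilon_kx_{v_k}+x_{a_{k-1}}+x_{b_{k-1}}+x_{a_k}-x_{b_k},\qquad\gamma_k=\beta\big(B_k-\sigma(Y_k)\big),$$

and let

$$f=c+\sum_{k=1}^m\gamma_k.$$

Let $K'$ have node set $X\cup R\cup Y$. Its edges are those of $H$ and all pairs that have a nonzero coefficient in $f$. Then $f$ is nonnegative and supported on $K'$. We record three properties.

(a) The coefficient of $x_{u_k}x_{v_k}$ in $\gamma_k$ is $-\varepsilon_k$. So $f$ has no quadratic term inside $X$, and the section hypergraph of $K'$ induced by $X$ is $H_1$.

(b) For $1\le k<m$, the monomial $x_{a_k}x_{b_k}$ has coefficient $-1$ in $\gamma_k$ and $+1$ in $\gamma_{k+1}$, and it occurs in no other summand. So no edge of $K'$ contains both $a_k$ and $b_k$.

(c) No edge of $K'$ meets two of the sets $Y_k$.

Statement (i) follows from (a), and (iii) is clear from the construction. A point lies in $Z(f)$ if and only if its restriction to $X$ lies in $Z(c)$ and

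$$\sigma(Y_k)\in\{B_k-1,B_k\}\qquad\forall k=1,\dots,m.\tag{4}$$

We always have $2\le B_k\le9$. Hence every point of $Z(c)\times\{0,1\}^R$ extends to a point of $Z(f)$, which proves (ii).

*Step 3: $f$ is a facet polynomial.* Let $g$ be supported on $K'$ and vanish on $Z(f)$. Fix a point of $Z(c)\times\{0,1\}^R$. By (c), $g$ becomes a constant plus a sum of polynomials $g^1,\dots,g^m$, where $g^k$ has degree at most two and depends only on $Y_k$.

The solutions of (4) form a Cartesian product of nonempty sets, and $g$ vanishes on this product. So each $g^k$ is constant on the $k$th factor. We apply Lemma 3 with $\tau=B_k-1\in\{1,\dots,8\}$. It shows that $g^k-\lambda_k\gamma_k$ is constant on $\{0,1\}^{Y_k}$, where $\lambda_k$ is the coefficient in $g$ of any pair inside $Y_k$. In particular, $\lambda_k$ does not depend on the point that we fixed.

For the fixed point, $g-\sum_k\lambda_k\gamma_k$ is thus constant on $\{0,1\}^Y$. It vanishes at the solutions of (4), so the constant is zero. We conclude that

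$$g-\sum_{k=1}^m\lambda_k\gamma_k\quad\text{vanishes on}\quad Z(c)\times\{0,1\}^{R\cup Y}.\tag{5}$$

Apply Lemma 2 to (5), with $X$ in the role of $V'$. By (b), for $1\le k<m$, the polynomial that multiplies $x_{a_k}x_{b_k}$ is the constant $\lambda_k-\lambda_{k+1}$. As $Z(c)$ is nonempty, all $\lambda_k$ have a common value $\lambda$.

It follows from (5) that $g-\lambda f$ vanishes on $Z(c)\times\{0,1\}^{R\cup Y}$. Expand this polynomial as in Lemma 2. It is supported on $K'$, so its part for $U=\emptyset$ is supported on $H_1$ by (a), and all its other parts are affine. Thus every part is supported on $H_1$ and vanishes on $Z(c)$. By (3), every part is zero. Hence $g=\lambda f$, and Lemma 1 completes the proof. □

## 5 A dichotomy for zero-lifting

Fix a hypergraph $G=(V,E)$ and a nonempty $V'\subseteq V$, with section hypergraph $G'$. An *extension* is a hypergraph $K'$ with $V(K')\cap V=V'$ that has $G'$ as a section hypergraph. Given an extension, we let

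$$K=\big(V(K')\cup V,\ E(K')\cup E\big).$$

Then $K'$ is a section hypergraph of $K$, and the links of $V(K')$ in $K$ are the links of $V'$ in $G$. Thus the pair $(G,V')$ describes how the new nodes are attached, while the rest of $K'$ is arbitrary. We consider the following problem.

> **ZL$(G,V')$.** Given an extension $K'$ and a rational facet-defining inequality for $\mathrm{MP}_{K'}$, decide whether its zero-lifting is facet-defining for $\mathrm{MP}_K$.

The input inequality is promised to define a facet. Our reduction produces only inputs that satisfy this promise.

We use one property of the definition of maximality in [6]. If an inequality with slack $f$ is not maximal for $\mathrm{MP}_K$, then there is a nonempty $U\subseteq V(K)$ such that

$$p\cup U\in P(K)\text{ whenever }f_p\ne0,\qquad x^Uf\ne0,\qquad x^Uf\neq f.\tag{6}$$

**Theorem 6** (Zero-lifting dichotomy).

(i) *Suppose that $V'$ is absorbing in $G$. Then, for every extension $K'$, every facet polynomial of $K'$ that depends on a node outside $V'$ lifts to $K$. Moreover, ZL$(G,V')$ is solvable in polynomial time.*

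(ii) *Suppose that $V'$ is not absorbing in $G$. Then some extension $K'$ has a facet polynomial that depends on a node outside $V'$, is maximal for $\mathrm{MP}_K$, and does not lift to $K$. Moreover, ZL$(G,V')$ is NP-complete. This holds even for maximal inequalities with polynomially bounded integer coefficients and for extensions that add only edges of cardinality two to $G'$.*

*Proof.* (i) The links are unchanged and $P(G')\subseteq P(K')$, so $V(K')$ is absorbing in $K$. All members of the links are subsets of $V'$. The first claim therefore follows from the last statement of Theorem 2. If the slack depends only on nodes of $V'$, we evaluate it at the $2^{|V'|}$ points of $\{0,1\}^{V'}$ and apply Theorem 1. As $G$ is fixed, this takes polynomial time.

(ii) By Theorem 1, a positive answer is certified by giving, for each link $L_U$, a set of $|L_U|$ points of $Z(f)$ on which $L_U$ is independent. So the problem is in NP.

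Since $V'$ is not absorbing, there is a nonzero polynomial $g$ supported on a link such that $P(G')$ is independent on $S_0=Z(g)\subsetneq\{0,1\}^{V'}$. Let $\Phi_0$ be the formula that has one clause excluding each point outside $S_0$. It depends only on $(G,V')$.

We reduce from satisfiability. Let $\Psi$ be a formula on a set $N$ of new variables. Let $\Phi$ consist of the clauses $C\vee D$, where $C$ is a clause of $\Phi_0$ and $D$ is a clause of $\Psi$. Its set of satisfying assignments is

$$S=\{(x,y)\in\{0,1\}^{V'}\times\{0,1\}^N:\ x\in S_0\text{ or }y\text{ satisfies }\Psi\}.$$

Let $H$ be obtained from $G'$ by adding the elements of $N$ as isolated nodes. Since $S\supseteq S_0\times\{0,1\}^N$, Lemma 2 shows that $P(H)$ is independent on $S$. Theorem 5 now yields, in polynomial time, an extension $K'$ and a facet polynomial $f$ of $K'$. The extension adds only edges of cardinality two. The polynomial $f$ has polynomially bounded integer coefficients and depends on a node outside $V'$.

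If $\Psi$ is satisfiable, then $Z(f)$ projects onto all of $\{0,1\}^{V'}$. Every link is then independent on $Z(f)$, and $f$ lifts by Theorem 1. If $\Psi$ is not satisfiable, then $Z(f)$ projects onto $S_0$. In this case $g$ vanishes on $Z(f)$, and $f$ does not lift.

It remains to show that $f$ is maximal. Suppose that $U$ satisfies (6). If $U\subseteq V(K')$, then $x^Uf$ is supported on $K'$ and vanishes on $Z(f)$. By Lemma 1, $x^Uf=\lambda f$ for some scalar $\lambda$. Evaluating at a point where $f\ne0$ gives $\lambda\in\{0,1\}$, contrary to (6).

If $U\not\subseteq V(K')$, choose $p\not\subseteq V'$ with $f_p\ne0$. Then $p\cup U$ is contained in neither $V(K')$ nor $V$. So it does not belong to $P(K)$, again contrary to (6).

This proves NP-hardness under the stated restrictions. Any unsatisfiable $\Psi$ gives the first claim of (ii). □

The smallest case of part (ii) shows that a single edge violating the inducing assumption is enough to make the problem hard.

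**Corollary 4.** *Given a graph, two nonadjacent nodes $u$ and $v$, and a facet of the Boolean quadric polytope of the graph, it is NP-complete to decide whether the facet is preserved by zero-lifting when one new node $w$ and the single edge $\{u,v,w\}$ are added.*

*Proof.* Let $G$ consist of the nodes $u,v,w$ and the edge $\{u,v,w\}$, and let $V'=\{u,v\}$. By Corollary 3, $V'$ is not absorbing. Apply Theorem 6(ii). □

The cardinality three cannot be lowered, because new edges of cardinality two never violate the inducing assumption.

## 6 Concluding remarks

Theorem 1 characterizes facet-preserving zero-liftings for all hypergraphs. Theorem 6 shows that, for a fixed attachment, the absorbing property separates polynomial-time solvability from NP-completeness.

Two questions remain. First, we have a combinatorial description of absorbing subsets only in special cases, such as Proposition 1(iii) and Corollary 3. We do not know the complexity of recognizing them when $G$ is part of the input. Second, Theorem 3 allows one gap in the set of edge cardinalities. It would be interesting to know whether the analogous statement fails whenever there are two gaps.
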